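# How much does it take to certify a Bayes error estimate? A second-moment approach to soft-label estimators in binary classification

Claude

*Autonomous unpublished manuscript*

## Abstract

No classifier can have expected error below the Bayes error, so an estimate of this number tells us how much progress is still possible on a task. Ishida et al. (2023) showed how to estimate it from clean soft labels, noisy soft labels, or positive-confidence data, without seeing any instance. We give a short, self-contained proof of all their guarantees. The main simplification concerns noisy labels, where one chain of inequalities between conditional moments replaces three separate arguments. It needs no tail bound, union bound, or tuning parameter. It also proves more: with $m$ labellers per instance, the plug-in estimator has mean between $(1-1/\sqrt m)\beta$ and $\beta$, where $\beta$ is the Bayes error. The sharper bias bounds of Ushio et al. (2026a) follow from the same chain.

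## 1 Introduction

When progress on a benchmark slows, either the models are inadequate or the labels are inherently uncertain. The *Bayes error* measures the second effect (Cover & Hart, 1967; Devroye et al., 1996). Ishida et al. (2023) proposed to estimate it by averaging the uncertainty in *soft labels*, which report class probabilities.

Their main result is spread over nine numbered statements. It says that this approach is unbiased and consistent under three kinds of supervision. It also says that plugging in noisy labels directly causes a bias, which vanishes as the number of labellers grows. We prove all nine statements, with the same or better constants.

The longest original proof is that of the bias bound. It applies Hoeffding's inequality to each instance, takes a union bound, splits an expectation over a good and a bad event, and tunes the failure probability. Ushio et al. (2026a) obtained the best later bound that we know. It is the minimum of a fast and a slow rate, and its computable version involves minimizing over a threshold.

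Can one elementary argument give all of these bounds? Rescale a noisy label to $z\in[-1,1]$. Let $s$ and $a$ be the sign and the absolute value of its conditional mean, and let $\rho=1/\sqrt m$. Conditionally on the clean label,

$$a=\mathbb E[sz]\le \mathbb E|z|\le\sqrt{\mathbb E[z^2]}\le a+\rho(1-a).$$

The equality says that the sign-corrected estimator is unbiased. The first inequality says that the plug-in estimator is biased downward. The remaining two bound that bias.

This argument has two advantages. First, it is *elementary*: its only tool is that variances are nonnegative. Second, it is *scale-sensitive*: the bound is proportional to the Bayes error, which is small on many benchmarks.

Our contribution is this proof and the relative bound that it yields. We also condense the proof of the positive-confidence identity to one line, although the underlying change of measure is the original one. We claim no simplification of the step from unbiasedness to deviation bounds. That step is equivalent to Hoeffding's inequality for i.i.d. variables (Sec. 3), and we include its textbook proof.

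## 2 Background

We fix notation for ordinary and positive-confidence data.

**Positive-negative data.** Let $(\boldsymbol x,y)$ be a random pair in $\mathbb R^d\times\{\pm1\}$. No density is needed. The Bayes error is $\beta=\inf_g P(yg(\boldsymbol x)\le0)$, where $g$ ranges over measurable real functions. Define

$$c=P(y=+1\mid\boldsymbol x),\qquad a=|2c-1|,\qquad s=\begin{cases}+1&c\ge1/2,\\-1&c<1/2.\end{cases}$$

We call $c$ the soft label and $s$ the sign label. The classical formula

$$\beta=\mathbb E\min\{c,1-c\}=\tfrac12\,\mathbb E[1-a]\tag{1}$$

is verified in App. C.1.

**Positive-confidence data.** In the setting of Ishida et al. (2018), soft labels are observed only for instances from the positive class. Here we assume $\pi_+=P(y=+1)>0$, and write $\mathbb E_+$ for expectation given $y=+1$.

Throughout, subscripts $i$ denote i.i.d. copies, and $\delta\in(0,1)$ is arbitrary.

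## 3 Guarantees with ordinary data

We begin with exact soft labels and then allow noise.

**Clean soft labels.** The basic estimator is

$$\hat\beta=\frac1n\sum_{i=1}^n\min\{c_i,1-c_i\}.$$

**Proposition 3.1.** *We have $\mathbb E\hat\beta=\beta$. The bound $|\hat\beta-\beta|\le\sqrt{\frac1{8n}\log\frac2\delta}$ fails with probability at most $\delta$.*

See App. C.4 for the proof. Every distribution on $[0,1/2]$ occurs as the law of $\min\{c,1-c\}$: take $\boldsymbol x$ uniform on $(0,1)$ and let $c$ be the quantile function. After rescaling, the deviation bound is therefore exactly Hoeffding's inequality for i.i.d. variables.

**Noisy soft labels.** Now let $(c_i,u_i)$ be i.i.d. copies of $(c,u)$, where

$$0\le u\le1,\qquad \mathbb E[u\mid c]=c.$$

This is the noise model of Ishida et al. (2023). Put $z=2u-1$. The plug-in estimator is

$$\tilde\beta=\frac1n\sum_{i=1}^n\min\{u_i,1-u_i\}=\frac1n\sum_{i=1}^n\frac{1-|z_i|}2 .$$

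**Theorem 3.2.** *We have*

$$\beta-\mathbb E\tilde\beta=\mathbb E\big[|z|\,\mathbf 1[sz<0]\big]\ge0.$$

*Thus $\tilde\beta$ is biased if and only if $P(sz<0)>0$.*

See App. C.2 for the proof. Bias arises exactly when the noise can carry a label to the wrong side of $1/2$.

When sign labels are available, Ishida et al. average $1-u_i$ if $s_i=+1$ and $u_i$ if $s_i=-1$. In our notation, this replaces $|z_i|$ by $s_iz_i$:

$$\hat\beta_{\rm Noise}=\frac1n\sum_{i=1}^n\frac{1-s_iz_i}2 .$$

**Proposition 3.3.** *We have $\mathbb E\hat\beta_{\rm Noise}=\beta$. The bound $|\hat\beta_{\rm Noise}-\beta|\le\sqrt{\frac1{2n}\log\frac2\delta}$ fails with probability at most $\delta$.*

See App. C.4 for the proof. Both $\hat\beta$ and $\hat\beta_{\rm Noise}$ are thus consistent, with rate $\mathcal O_P(1/\sqrt n)$.

Without sign labels, we need the size of the bias of $\tilde\beta$. Let $\rho\in[0,1]$ be a constant such that, almost surely,

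$$\operatorname{Var}(u\mid c)\le\rho^2c(1-c).\tag{2}$$

The main example is the fraction $u$ of positive votes among $m$ labellers who, given $c$, vote positive independently with probability $c$. Its conditional variance is $c(1-c)/m$, so (2) holds with $\rho=1/\sqrt m$. Pairwise independence is enough for this.

**Theorem 3.4.** *Under (2),*

$$0\le\beta-\mathbb E\tilde\beta\le\mathbb E\min\left\{\rho\min\{c,1-c\},\ \frac{\rho^2c(1-c)}{|2c-1|}\right\}\le\rho\beta,\tag{3}$$

*where the fraction is read as $+\infty$ at $c=1/2$. In particular, with $m$ labellers per instance,*

$$0\le\beta-\mathbb E\tilde\beta\le\frac\beta{\sqrt m}\le\frac1{2\sqrt m}.\tag{4}$$

See App. C.2 for the proof. The theorem contains the following earlier bounds.

- Proposition 3.6 of Ishida et al. (2023) bounds the absolute bias by $\frac1{2\sqrt m}+\sqrt{\log(2n\sqrt m)/(2m)}$. By (4), the second term can be deleted.
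- Theorem 1 of Ushio et al. (2026a) is the middle bound of (3) for $\rho=1/\sqrt m$, with the first entry of the minimum replaced by the larger number $\sqrt{\pi/(2m)}$.
- If $\beta\le E\le1$, their Corollary 2 gives the bound
$$\inf_{0<t<1/2}\left(\frac{t(1-t)}{(1-2t)m}+\min\Big\{1,\frac Et\Big\}\sqrt{\frac\pi{2m}}\right).$$
This is at least the bound $E/\sqrt m$ from (4), because $\min\{1,E/t\}\ge E$.

The factor $\rho$ is optimal under (2). If $c\equiv1/2$ and $z=\pm\rho$ with equal probabilities, then (2) is an equality and $\mathbb E\tilde\beta=(1-\rho)\beta$.

**Hard labels.** An ordinary label is the case $z=y$ and $\rho=1$. Then $\tilde\beta=0$, so the bound $\rho\beta$ is attained. The estimator $\hat\beta_{\rm Noise}$ becomes the fraction of indices with $y_i\ne s_i$, and Proposition 3.3 still applies.

## 4 Guarantees with positive-confidence data

We next suppose that only the positive class is sampled. Define

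$$w(t)=1-\max\{0,\,2-1/t\}\quad(0<t\le1),\qquad w(0)=1,$$

and note that $0\le w\le1$.

**Theorem 4.1.** *The Bayes error satisfies*

$$\beta=\pi_+\mathbb E_+[w(c)]=\pi_+\Big(1-\mathbb E_+\big[\max\{0,\,2-1/c\}\big]\Big).$$

See App. C.3 for the proof, which allows $P(c=0)>0$ without a separate case.

Let $r_1,\dots,r_{n_+}$ be independent draws from the law of $c$ given $y=+1$. The corresponding estimator is

$$\hat\beta_{\rm Pconf}=\frac1{n_+}\sum_{i=1}^{n_+}\pi_+w(r_i).$$

**Proposition 4.2.** *We have $\mathbb E\hat\beta_{\rm Pconf}=\beta$. The bound $|\hat\beta_{\rm Pconf}-\beta|\le\sqrt{\frac{\pi_+^2}{2n_+}\log\frac2\delta}$ fails with probability at most $\delta$.*

See App. C.4 for the proof. This gives consistency with rate $\mathcal O_P(1/\sqrt{n_+})$.

## 5 Illustration

**Setup:** We evaluate the bias bounds at the values that Ushio et al. (2026a) use for binarized CIFAR-10. These are $n=10{,}000$, $m=50$, and the assumption $\beta\le0.0005$.

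**Results:** The middle row is the value that they report. The other two are direct substitutions.

| Bound | Absolute bias is at most |
|---|---|
| Ishida et al. (2023), Proposition 3.6 | $0.416$ |
| Ushio et al. (2026a), Corollary 2 | $0.00276$ |
| Eq. (4) | $0.000071$ |

## 6 Conclusions

We reproved the guarantees of Ishida et al. (2023) from the definition of the Bayes error. For noisy labels, the existence of the bias, its size, and its removal by sign labels all follow from one comparison of first and second moments. That comparison also shows that $m$ labellers cause a relative bias of at most $1/\sqrt m$. The argument requires conditionally unbiased labels, and does not address systematic distortion.

## A Summary of the guarantees

The table locates each of the nine original statements.

| Situation | Ishida et al. (2023) | This paper | Strength |
|---|---|---|---|
| Clean soft labels | Props. 3.1, 3.2 | Prop. 3.1 | Same |
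| Noisy labels, plug-in | Thm. 3.3 | Thm. 3.2 | Exact criterion for bias |
| Noisy labels with signs | Props. 3.4, 3.5 | Prop. 3.3 | Same |
| Multiple hard labels | Prop. 3.6 | Thm. 3.4 | Smaller bound, weaker hypothesis |
| Positive confidence | Thm. 4.1, Props. 4.2, 4.3 | Thm. 4.1, Prop. 4.2 | Same |

## B Related work

**Soft-label estimation** of the Bayes error, including all four estimators above, is due to Ishida et al. (2023). The closest later work is Ushio et al. (2026a). They established the sign of the bias, removed the dependence on $n$, and found the rate $1/m$ for separated classes. The fraction in (3) is theirs. Our comparison is with the statements in their main text. Their constant $\sqrt{\pi/(2m)}$ equals the integral of the Hoeffding tail $2e^{-2mt^2}$ over $t>0$, whereas both of our rates come from a single variance. Other extensions treat several classes, false positive rates, and balanced error and AUC (Jeong et al., 2023; 2024; Ushio et al., 2026b). We are not aware of an earlier statement of the bound $\beta/\sqrt m$ for this estimator.

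**Second-moment bounds** on absolute values are classical. The step $\mathbb E|z|\le\sqrt{(\mathbb Ez)^2+\operatorname{Var}z}$ is the device that Gallego & Moon (1993) used to prove the inventory bound of Scarf (1958). If only the bound $1/(2\sqrt m)$ is wanted, the familiar Lipschitz estimate for Bernstein polynomials (Lorentz, 1953) can be applied about as quickly, through $\mathbb E|u-c|$. That estimate gives neither the sign of the bias, nor the fast rate, nor a bound proportional to $\beta$. We obtain all three by centering $u$ at $1/2$ rather than at $c$.

**Nearest-neighbor theory** contains related binomial calculations (Devroye et al., 1996, Ch. 5). In particular, Devroye (1981) bounded the asymptotic error of the $k$-nearest-neighbor rule by $(1+\mathcal O(k^{-1/2}))\beta$. That result scores a majority vote against a fresh label, and so concerns a quantity above $\beta$. The estimator $\tilde\beta$ scores the majority against its own voters, and its mean lies below $\beta$.

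## C Proofs

### C.1 Proof of Eq. (1)

Given $\boldsymbol x$, the probability of $yg(\boldsymbol x)\le0$ is $1-c$, $c$, or $1$, according as $g(\boldsymbol x)$ is positive, negative, or zero. It is therefore at least $\min\{c,1-c\}=(1-a)/2$, with equality for $g=s$. Take expectations. ∎

### C.2 Proof of Theorems 3.2 and 3.4

Write $\mathbb E_c$ for expectation given $c$. Then $\mathbb E_c z=2c-1$, and (2) reads $\operatorname{Var}(z\mid c)\le\rho^2(1-a^2)$. Since $(\mathbb E_c|z|)^2\le\mathbb E_c[z^2]=a^2+\operatorname{Var}(z\mid c)$, we have

$$a=\mathbb E_c[sz]\le\mathbb E_c|z|\le\sqrt{a^2+\rho^2(1-a^2)}\le a+\rho(1-a).\tag{5}$$

The last step holds because the square of its right side exceeds the square of its left side by $2\rho(1-\rho)a(1-a)\ge0$. The first two steps do not use (2).

By (1), the definition of $\tilde\beta$, and the equality in (5),

$$\beta-\mathbb E\tilde\beta=\tfrac12\,\mathbb E\big[\mathbb E_c|z|-a\big]=\tfrac12\,\mathbb E\big[|z|-sz\big]=\mathbb E\big[|z|\,\mathbf 1[sz<0]\big].$$

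This is Theorem 3.2.

By (5), the conditional gap $\tfrac12(\mathbb E_c|z|-a)$ is at most $\rho(1-a)/2=\rho\min\{c,1-c\}$. Taking expectations gives the bound $\rho\beta$, and (4) follows because $\beta\le1/2$.

For the refinement in (3), let $a>0$ and bound the square root in (5) by $\sqrt{a^2+v}\le a+v/(2a)$. The same gap is then also at most $\rho^2(1-a^2)/(4a)=\rho^2c(1-c)/|2c-1|$. Take the expectation of the smaller bound. ∎

### C.3 Proof of Theorem 4.1

For every $t\in[0,1]$, we have $t\,w(t)=t-\max\{0,2t-1\}=\min\{t,1-t\}$. Conditioning on $\boldsymbol x$ and using (1),

$$\pi_+\mathbb E_+[w(c)]=\mathbb E\big[\mathbf 1[y=+1]\,w(c)\big]=\mathbb E[c\,w(c)]=\beta.\qquad∎$$

### C.4 Proof of Propositions 3.1, 3.3, and 4.2

Each estimator is the average $\bar V$ of $N$ i.i.d. copies of a variable $V\in[0,L]$ with mean $\beta$:

| Estimator | $V$ | $N$ | $L$ | Why $\mathbb EV=\beta$ |
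|---|---|---|---|---|
| $\hat\beta$ | $(1-a)/2$ | $n$ | $1/2$ | Eq. (1) |
| $\hat\beta_{\rm Noise}$ | $(1-sz)/2$ | $n$ | $1$ | Eq. (1) and the equality in (5) |
| $\hat\beta_{\rm Pconf}$ | $\pi_+w(r_1)$ | $n_+$ | $\pi_+$ | Theorem 4.1 |

This proves unbiasedness. The deviation bounds are the inequality of Hoeffding (1963), whose standard proof we recall (Boucheron et al., 2013, Ch. 2).

Let $\psi(\lambda)=\log\mathbb Ee^{\lambda(V-\beta)}$, so that $\psi(0)=\psi'(0)=0$. The derivative $\psi''(\lambda)$ is the variance of $V$ under the law reweighted by $e^{\lambda V}/\mathbb Ee^{\lambda V}$. It is at most $L^2/4$ because $|V-L/2|\le L/2$. Hence $\psi(\lambda)\le\lambda^2L^2/8$ for all real $\lambda$. For $\epsilon>0$, Markov's inequality on each tail with $\lambda=4\epsilon/L^2$ gives

$$P(|\bar V-\beta|\ge\epsilon)\le2e^{-N\lambda\epsilon+N\lambda^2L^2/8}=2e^{-2N\epsilon^2/L^2}.$$

Set $\epsilon=L\sqrt{\log(2/\delta)/(2N)}$ and read $N$ and $L$ from the table. ∎
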